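\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of the Benders Reformulation\\ for Bi-objective Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Raith, Lusby and Sohrabi Yousefkhan that a bi-objective linear program has a finite Benders reformulation with the same non-dominated points, in which optimality cuts are needed only at the ends of the optimality ranges of the weight. We dualise the undecomposed problem at each of these weights. One chain of inequalities then bounds the master problem, and an elementary lemma about points in the plane finishes the proof. The argument also shows that $q+1$ cuts suffice when there are $q$ non-dominated extreme points. The same lemma proves that the bi-objective Benders simplex algorithm is correct, and the algorithm terminates because its cuts come from a fixed finite set. We make two small corrections to the original statements and show by example that both are necessary.

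\medskip\noindent
\emph{Keywords:} Bi-objective optimisation, Benders decomposition, Linear programming duality
\end{abstract}

\section{Introduction}\label{sec:intro}

Large linear programs often become much easier once some of their variables are fixed. The method of \citet{benders} keeps those variables in a master problem and represents the others by cuts. With one objective, the cuts have to preserve a single optimal value. With two, they have to preserve a whole curve of non-dominated points. This paper gives a simple explanation of why they do so for a bi-objective linear program (BLP).

Several authors have studied decomposition with two objectives. \citet{parragh} embed Benders cuts in a bi-objective branch-and-bound method, and \citet{dowson} exploit the saddle structure of the cost-to-go functions of multistage problems. \citet{an} reuse subproblem bases to obtain cuts for new weights. The closest work is that of \citet{raith}, whose results we reprove and whose numbering we quote from the arXiv version. They introduce weighted optimality cuts, and their main theorem, Proposition~1, states that finitely many specified weights give an exact reformulation. They also propose the Bi-objective Benders Simplex Algorithm (BBSA).

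Their proof of the main theorem applies the single-objective Benders theorem at every weight in $[0,1]$. It transfers the optimality ranges, by contradiction, to a master problem with infinitely many cuts, passes from weighted optimality to efficiency, and then discards all but finitely many weights. Our proof also compares weighted optimal values, but it treats the finite master problem directly. It does not use the Benders theorem, the value function of the subproblem or the characterisation of efficiency by weights, and no cuts have to be discarded. The only theorems it uses are linear programming duality and the representation of a polyhedron by extreme points and rays \citep[Chapters 7 and 8]{schrijver}.

The ingredients have precedents. That one well-chosen cut can certify a single-objective optimum is part of the folklore of Benders decomposition; compare \citet{magnanti}. Enclosing the upper image between inner and outer approximations is the principle of Benson-type algorithms \citep{benson,hamel}, and our Lemma~\ref{lem:plane} is a form of the observation that stops the dichotomic method of \citet{aneja}. Termination through a finite set of possible cuts goes back to \citet{benders}, and \citet{downward} use it for varying objective coefficients.

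Sections~\ref{sec:blp} and~\ref{sec:cuts} introduce the problem and the cuts, and Section~\ref{sec:reform} proves the main theorem. Section~\ref{sec:alg}, which is not needed for that proof, treats the BBSA. Section~\ref{sec:concl} concludes.

The contributions are as follows. Firstly, we prove the reformulation theorem from one chain of inequalities and one planar lemma, restoring the weight $0$ that its original statement omits. Secondly, we obtain from this proof a reformulation with only $q+1$ cuts. Finally, we derive the correctness of the BBSA from the same lemma and give a short proof of its finiteness.

\section{Benders Decomposition with Two Objectives}\label{sec:theory}

We first fix the terminology and prove the planar lemma. We then define the cuts and the master problems, and prove the reformulation theorem.

\subsection{Bi-objective Linear Programs}\label{sec:blp}

The symbols $\leqq$ and $\geqq$ compare vectors componentwise. We consider the BLP
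\begin{equation}\label{eq:blp}
\min\; Cx+Fy \quad\text{s.t.}\quad Ax+By\geqq b,\quad Dy\geqq d,\quad x,y\geqq 0,
\end{equation}
where $C$ and $F$ have two rows. Its feasible set is $\X$, and $\Z\subseteq\R^2$ is the image of $\X$ under the objective map. For $\lambda\in[0,1]$ let $w_\lambda=(\lambda,1-\lambda)^\top$. The weighted problem $\lambda$-\eqref{eq:blp} minimises $w_\lambda^\top(Cx+Fy)$ over $\X$. Like \citet[Remark~1]{raith}, we assume that it has an optimal solution for every $\lambda\in[0,1]$, and we write $v(\lambda)$ for its optimal value.

\begin{definition}\label{def:upper}
For $S\subseteq\R^2$ let $S^+=\{z\in\R^2 \mid z\geqq s \text{ for some } s\in S\}$. A point $z\in S$ is \emph{non-dominated} if no other $s\in S$ satisfies $s\leqq z$. If $S$ is the image of a bi-objective problem, then $S^+$ is its \emph{upper image}, and the extreme points of $S^+$ are its \emph{non-dominated extreme points}. A feasible solution is \emph{efficient} if its image is non-dominated, and \emph{efficient extreme} if its image is a non-dominated extreme point. A set of efficient extreme solutions is \emph{complete} if every non-dominated extreme point is the image of one of them.
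\end{definition}

The extreme points of the upper image are the usual corners of the non-dominated curve \citep[see, e.g.,][Lemma~2.1]{bachtler}. Clearly $S$ and $S^+$ have the same non-dominated points. Two problems with the same upper image therefore have the same non-dominated points and the same non-dominated extreme points.

\begin{lemma}\label{lem:plane}
Let $u^1,\dots,u^k\in S\subseteq\R^2$ and $a_1,\dots,a_{k+1}\in[0,1]$, with $a_1=1$ and $a_{k+1}=0$. If each $u^i$ minimises $w_\lambda^\top z$ over $z\in S$ for both $\lambda=a_i$ and $\lambda=a_{i+1}$, then $S\subseteq(\conv\{u^1,\dots,u^k\})^+$.
\end{lemma}

\begin{proof}
Let $z\in S$. The weights $1$ and $0$ give $z_1\geqq u^1_1$ and $z_2\geqq u^k_2$. If $z_1\geqq u^k_1$, then $z\geqq u^k$. Otherwise $u^{i-1}_1\leqq z_1<u^i_1$ for some $i\geqq2$, and the segment from $u^{i-1}$ to $u^i$ contains a point $u$ with $u_1=z_1$. Both ends of this segment are minimisers for the weight $a_i$, so
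\[
0\leqq w_{a_i}^\top(z-u)=(1-a_i)(z_2-u_2).
\]
The two minimisers differ in their first coordinate, so $a_i\neq1$. Hence $z\geqq u$.
\end{proof}

\subsection{Benders Cuts and Master Problems}\label{sec:cuts}

Fixing $y=\bar y$ in \eqref{eq:blp} leaves the bi-objective subproblem
\begin{equation}\label{eq:sub}
\min\; Cx \quad\text{s.t.}\quad Ax\geqq b-B\bar y,\quad x\geqq0 .
\end{equation}
The dual of $\lambda$-\eqref{eq:sub} has the feasible set $\D^\lambda=\{\pi\geqq0\mid A^\top\pi\leqq C^\top w_\lambda\}$. This polyhedron contains no line, so
\begin{equation}\label{eq:mink}
\D^\lambda=\conv(\D_p^\lambda)+\cone(\D_r),
\end{equation}
where $\D_p^\lambda$ is its finite set of extreme points and $\D_r$ is the finite set of extreme rays of the cone $\{\pi\geqq0\mid A^\top\pi\leqq0\}$.

\begin{definition}\label{def:master}
A \emph{feasibility cut} and a \emph{weighted optimality cut} are, respectively, inequalities
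\begin{align}
(b-By)^\top\pi_r&\leqq0, && \pi_r\in\D_r,\label{eq:feas}\\
(b-By)^\top\pi&\leqq w_\lambda^\top\theta, && \lambda\in[0,1],\ \pi\in\D^\lambda.\label{eq:opt}
\end{align}
A \emph{master problem} $M$ minimises $\theta+Fy$ over $\theta\in\R^2$ and $y\geqq0$, subject to $Dy\geqq d$ and some collection of cuts. Its image is denoted by $\Z_M$. For $\Lambda\subseteq[0,1]$, the \emph{Benders reformulation} $M(\Lambda)$ is the master problem with all cuts \eqref{eq:feas} and all cuts \eqref{eq:opt} for which $\lambda\in\Lambda$ and $\pi\in\D_p^\lambda$.
\end{definition}

Thus $M([0,1])$ is the complete reformulation of \citet{raith}, and $M(\Lambda)$ has finitely many cuts when $\Lambda$ is finite. If $(x,y)\in\X$ and $\theta\geqq Cx$, then $(\theta,y)$ satisfies every cut, because
\begin{equation}\label{eq:valid}
(b-By)^\top\pi_r\leqq x^\top A^\top\pi_r\leqq0,
\qquad
(b-By)^\top\pi\leqq x^\top A^\top\pi\leqq w_\lambda^\top Cx\leqq w_\lambda^\top\theta .
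\end{equation}
Taking $\theta=Cx$ shows that $\Z\subseteq\Z_M$ for every master problem $M$.

\subsection{The Reformulation Theorem}\label{sec:reform}

Let $(x^1,y^1),\dots,(x^q,y^q)$ be a complete set of efficient extreme solutions of \eqref{eq:blp}, with images $z^1,\dots,z^q$. Let $1=a_1\geqq\dots\geqq a_{q+1}=0$ be the ends of their optimality ranges, so that $(x^i,y^i)$ solves $\lambda$-\eqref{eq:blp} for $\lambda\in[a_{i+1},a_i]$.

\citet{raith} state their theorem with the weights $a_1,\dots,a_q$. The omission of $a_{q+1}=0$ appears to be a slip, since their algorithm does generate cuts of weight $0$. The following example shows that this weight is needed.

\begin{example}\label{ex:zero}
Minimise $(x_1,x_2)$ subject to $x_1+x_2\geqq1$ and $x\geqq0$, with $B=0$ and $F=0$. Here $z^1=(0,1)$, $z^2=(1,0)$ and $(a_1,a_2,a_3)=(1,\frac12,0)$. Moreover $\D^\lambda=[0,\min\{\lambda,1-\lambda\}]$ and $\D_r=\emptyset$. The cuts of $M(\{1,\frac12\})$ amount to $\theta_1\geqq0$ and $\theta_1+\theta_2\geqq1$. They admit the point $(2,-1)$, and $z^2$ is the midpoint of this point and $z^1$. So $z^2$ is not an extreme point for these cuts, or for any subset of them.
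\end{example}

\begin{proposition}\label{prop:main}
Let $\{a_1,\dots,a_{q+1}\}\subseteq\Lambda\subseteq[0,1]$. Then $M=M(\Lambda)$ has the same upper image as \eqref{eq:blp}. In particular, it has the same non-dominated points, its non-dominated extreme points are $z^1,\dots,z^q$, and $(Cx^1,y^1),\dots,(Cx^q,y^q)$ is a complete set of efficient extreme solutions of $M$.
\end{proposition}

\begin{proof}
Fix $\lambda\in\{a_1,\dots,a_{q+1}\}$. Duality for the undecomposed problem $\lambda$-\eqref{eq:blp} gives $\pi,\mu\geqq0$ with
\[
A^\top\pi\leqq C^\top w_\lambda,\qquad B^\top\pi+D^\top\mu\leqq F^\top w_\lambda,\qquad b^\top\pi+d^\top\mu=v(\lambda).
\]
Thus $\pi\in\D^\lambda$, and by \eqref{eq:mink} its cut \eqref{eq:opt} is a non-negative combination of cuts of $M$. Every feasible solution $(\theta,y)$ of $M$ therefore satisfies
\begin{equation}\label{eq:chain}
w_\lambda^\top(\theta+Fy)\;\geqq\;(b-By)^\top\pi+y^\top(B^\top\pi+D^\top\mu)\;=\;b^\top\pi+(Dy)^\top\mu\;\geqq\;v(\lambda).
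\end{equation}
By \eqref{eq:valid}, $(Cx^i,y^i)$ is feasible for $M$. Its image is $z^i$, which attains the bound \eqref{eq:chain} for $\lambda=a_i$ and $\lambda=a_{i+1}$. Lemma~\ref{lem:plane} with $S=\Z_M$, and the convexity of $\Z$, now give
\[
\Z\subseteq\Z_M\subseteq(\conv\{z^1,\dots,z^q\})^+\subseteq\Z^+ .
\]
Hence $\Z_M^+=\Z^+$, and the remaining claims follow from Definition~\ref{def:upper}.
\end{proof}

\begin{remark}\label{rem:few}
Inequality \eqref{eq:chain} uses one cut per weight. Proposition~\ref{prop:main} therefore also holds for the master problem that has only these $q+1$ optimality cuts and no feasibility cuts. Their multipliers $\pi$ need not be extreme points of $\D^\lambda$. The number cannot be lowered in general: if $B=0$ and $F=0$, each cut imposes at most one half-plane on the objective vector, while an upper image with $q$ vertices has $q+1$ edges.
\end{remark}

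\section{The Bi-objective Benders Simplex Algorithm}\label{sec:alg}

The weights in Proposition~\ref{prop:main} are not known in advance. The BBSA of \citet{raith} generates cuts while it moves along the non-dominated curve. In this section we show that Lemma~\ref{lem:plane} also accounts for this algorithm.

The BBSA calls the parametric simplex method \citep[Chapter~6]{ehrgott}, which has the following properties. The weights in $[0,1]$ for which a given basis is dual feasible form a closed interval, possibly empty, that does not depend on the right-hand side. From an optimal basis, the method lowers the weight to the lower end of this interval. If that end is $0$, it stops. Otherwise it pivots to a basis that is also optimal for that weight. A pivot either leaves the solution unchanged or strictly decreases the second objective. If every weighted problem has an optimal solution and an anti-cycling rule is used, the method stops after finitely many pivots.

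To \emph{explore} $\bar y$ means to add cuts to the master problem as follows. If \eqref{eq:sub} is infeasible, add a feasibility cut that $\bar y$ violates; one exists by Farkas' lemma. Otherwise each $\lambda$-\eqref{eq:sub} is bounded below by $v(\lambda)-w_\lambda^\top F\bar y$. The parametric simplex method then yields solutions $\hat x^1,\dots,\hat x^\ell$ of \eqref{eq:sub} and weights $1=\alpha_1\geqq\dots\geqq\alpha_{\ell+1}=0$, with $\hat x^j$ optimal on $[\alpha_{j+1},\alpha_j]$. For each $\alpha_j$, add the cut \eqref{eq:opt} given by an optimal dual solution $\pi\in\D_p^{\alpha_j}$. Cuts are neither duplicated nor removed.

\begin{algo}[BBSA]\label{alg:bbsa}\leavevmode
\begin{enumerate}
\item Solve $1$-\eqref{eq:blp} by the classical, finite method of \citet{benders}. Keep its cuts as feasibility cuts and cuts of weight $1$, and explore the resulting $y$.
\item If no solution has been confirmed yet, take as candidate an efficient basic solution of the master problem that minimises the first objective. Otherwise resume the parametric simplex method on the master problem from the last confirmed solution, with the slacks of new cuts basic, and take the first solution with a smaller second objective. If the method stops before finding one, go to Step~4.
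\item For the candidate $(\bar\theta,\bar y)$, explore $\bar y$. If the candidate is still feasible, \emph{confirm} it. Go to Step~2.
\item Let $u^1,\dots,u^k$ be the images of the confirmed solutions, in the order found. Return the confirmed solutions whose images are extreme points of $(\conv\{u^1,\dots,u^k\})^+$.
\end{enumerate}
\end{algo}

As in \citet[Remark~1]{raith}, the boundedness assumption covers the master problem: after Step~1 it has an optimal solution for every weight. Later master problems inherit this property, since they have more constraints and are feasible by \eqref{eq:valid}.

\begin{remark}\label{rem:first}
The pseudocode of \citet{raith} stores the first candidate without exploring it, whereas their proofs take every stored solution to be explored. We follow the proofs, and this is necessary. Minimise $(0,-y)$ over $x,y\geqq0$, with $x+y\leqq1$ in the subproblem and $y\leqq2$ in the master problem. Step~1 may end at $y=0$ with only the cuts $\theta\geqq0$. The first candidate then has $y=2$, which is infeasible for the original problem.
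\end{remark}

\subsection{Correctness and Finiteness of Algorithm~\ref{alg:bbsa}}

Lemma~\ref{lem:confirmed} relates confirmed solutions to feasible solutions of \eqref{eq:blp}. Proposition~\ref{prop:correct} shows that the output is efficient and complete, and Proposition~\ref{prop:finite} shows that the algorithm stops. Together they give Lemma~1 and Propositions~2 and~3 of \citet{raith}.

\begin{lemma}\label{lem:confirmed}
For every confirmed solution $(\bar\theta,\bar y)$ there is an $\bar x$ with $(\bar x,\bar y)\in\X$ and $C\bar x\leqq\bar\theta$. Consequently its image lies in $\Z^+$, and no later cut removes it.
\end{lemma}

\begin{proof}
The subproblem at $\bar y$ is feasible, or the candidate would have been cut off. Let $S$ be the set of all $\theta$ such that $(\theta,\bar y)$ satisfies the cuts obtained by exploring $\bar y$. By duality, these cuts say that each $w_{\alpha_j}^\top\theta$ is at least the optimal value of $\alpha_j$-\eqref{eq:sub}. So $C\hat x^j$ belongs to $S$ and is a minimiser over $S$ for the weights $\alpha_j$ and $\alpha_{j+1}$. Since $\bar\theta\in S$, Lemma~\ref{lem:plane} gives a convex combination $\bar x$ of the $\hat x^j$ with $C\bar x\leqq\bar\theta$. By \eqref{eq:valid}, $(\bar\theta,\bar y)$ then satisfies every cut.
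\end{proof}

\begin{proposition}\label{prop:correct}
When Algorithm~\ref{alg:bbsa} stops, its master problem $M$ has the same upper image as \eqref{eq:blp}, and its output is a complete set of efficient extreme solutions of $M$. For each returned $(\bar\theta,\bar y)$, problem \eqref{eq:blp} has an efficient solution $(\bar x,\bar y)$ with the same image.
\end{proposition}

\begin{proof}
Put $\lambda_1=1$ and $\lambda_{k+1}=0$, and for $2\leqq i\leqq k$ let $\lambda_i$ be the weight of the pivot that led from $u^{i-1}$ to $u^i$. Then $u^i$ was optimal for $\lambda_i$ when it was found. It was optimal for $\lambda_{i+1}$ when the simplex method moved on to $u^{i+1}$ or, for $i=k$, stopped. Cuts only shrink the master problem and never remove a confirmed solution, so both properties still hold in $\Z_M$. Lemmas~\ref{lem:plane} and~\ref{lem:confirmed}, and the convexity of $\Z^+$, give
\[
\Z\subseteq\Z_M\subseteq(\conv\{u^1,\dots,u^k\})^+\subseteq\Z^+ .
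\]
Hence $\Z_M^+=\Z^+=(\conv\{u^1,\dots,u^k\})^+$. The extreme points of this set are among the $u^i$, and Step~4 selects them. For a returned solution, Lemma~\ref{lem:confirmed} gives $(\bar x,\bar y)\in\X$ with $C\bar x+F\bar y\leqq\bar\theta+F\bar y$. The right-hand side is non-dominated in $\Z^+$, so equality holds.
\end{proof}

\begin{proposition}\label{prop:finite}
Algorithm~\ref{alg:bbsa} stops after finitely many steps.
\end{proposition}

\begin{proof}
Each execution of a step is finite. Let $W$ consist of $1$ and the lower ends of the non-empty dual feasibility intervals of the bases of \eqref{eq:sub}. This set is finite and does not depend on $\bar y$. Every cut that the algorithm generates is one of the finitely many cuts of $M(W)$, so the master problem changes only finitely often. After its last change, every candidate is confirmed. These candidates are basic solutions of one fixed problem, and their second objective values decrease strictly, so there are finitely many of them.
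\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

An optimal dual solution of a weighted BLP provides a single Benders cut that enforces the corresponding supporting line of the upper image. One such cut for each edge gives an exact reformulation. The planar lemma that completes this argument also proves the BBSA correct, when it is applied once to the subproblem and once to the final master problem.

The $q+1$ cuts of Remark~\ref{rem:few} come from the undecomposed problem, so they do not by themselves give a decomposition method. It would be interesting to know whether aggregating cuts in this way during the BBSA can keep the master problem small while preserving finite termination.

\end{document}
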